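# Sampford designs of arbitrary order: exact inclusion probabilities and application to high order correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under rejective sampling, a joint inclusion probability is approximately a function of the first order inclusion probabilities of the units involved and of one population constant $d$. We ask whether a small change of the design can replace this approximation by an exact formula, simultaneously for all orders up to a given $k$. For any prescribed first order inclusion probabilities and any $k\le d+1$, we construct a fixed size design under which every set of at most $k$ units follows an explicit mixture of Poisson designs. The case $k=1$ is Sampford's design. We determine exactly when the construction is possible, and show that its total variation distance to rejective sampling is $O(k/d)$. As an application, we obtain higher order correlations in closed form.

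## 1 Introduction

Consider a population of $N$ units and prescribed inclusion probabilities $\pi_1,\dots,\pi_N\in(0,1)$ with integer sum $n$. The design of size $n$ with maximum entropy is rejective sampling. Its joint inclusion probabilities $\pi_A=P(A\subset s)$ can be computed recursively (Chen, Dempster and Liu, 1994), but they involve symmetric functions of all $N$ parameters. Theoretical work therefore relies on approximations. With
$$d=\sum_{i=1}^N\pi_i(1-\pi_i),$$
Boistard, Lopuhaä and Ruiz-Gazen (2012) extend the second order result of Hájek (1964, 1981) to sets $A$ of any fixed size:
$$\pi_A=\prod_{i\in A}\pi_i\,\Big(1-d^{-1}\sum_{i,j\in A:\,i<j}(1-\pi_i)(1-\pi_j)+O(d^{-2})\Big).\tag{1.1}$$
(They define $d$ through the Poisson parameters, which does not affect (1.1).) They use this to verify the conditions on correlations up to order four imposed by Breidt and Opsomer (2000). Related expansions are due to Arratia, Goldstein and Langholz (2005). Non-asymptotic inequalities are given by Ruetz and Schnass (2022) and Cesari and Colomboni (2026).

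At order one, approximation can be avoided. Sampford (1967) changes the probabilities of one of the $n$ draws in rejective sampling, and the first order inclusion probabilities become explicit. The resulting design remains close to rejective sampling (Berger, 1998), but its joint inclusion probabilities again involve symmetric functions of the whole population. Bondesson (2012) fits designs to prescribed second order probabilities numerically. Determinantal designs (Loonis and Mary, 2019) have explicit inclusion probabilities of all orders, but this class does not contain simple random sampling, apart from degenerate cases.

The question addressed here is whether Sampford's identity has an analogue at every order. We show that it does. If $k$ of the draws are suitably changed, then every $\pi_A$ with $|A|\le k$ is given by an exact formula, which depends only on $(\pi_i)_{i\in A}$ and on $k-1$ population constants. The order $k$ may be as large as $d+1$. The new design is asymptotically equivalent to rejective sampling whenever $k=o(d)$, and for fixed $k\ge3$ it satisfies (1.1) at all orders.

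The algebra behind the construction comes from physics. Equations (2.2) below are Bethe equations for the $p+ip$ pairing model, a hyperbolic Richardson–Gaudin model. The eigenvector in Section 4.1 is a Bethe vector, and the intertwining relations used there are versions of the dualities of Ibañez, Links, Sierra and Zhao (2009) and Rombouts, Dukelsky and Ortiz (2010). We prove what we need directly. The link with sampling is to read the coefficients of such vectors, rather than their squares, as probabilities. The duality then becomes the passage from a design to its inclusion probabilities.

Section 2 defines the designs and states the main results. Section 3 treats higher order correlations. The longer proofs are collected in Section 4.

## 2 Notations and main result

Let $\mathcal U=\{1,\dots,N\}$ and $1\le k\le\min(n,N-n)$. Write $[k]=\{1,\dots,k\}$ and $(k)_a=k(k-1)\cdots(k-a+1)$, and let $I_i$ be the indicator of $i\in s$. Given weights $w_1,\dots,w_N>0$ and numbers $t_1>\dots>t_k>0$, put
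$$p_{il}=\frac{t_lw_i}{1+t_lw_i},\qquad q_{il}=1-p_{il},\qquad \mu_l=\sum_{i=1}^Np_{il}.\tag{2.1}$$
Each $l$ defines a Poisson design with expected size $\mu_l$. Conditioned on size $n$, these $k$ designs give the same rejective design. We require that
$$\mu_l=n+\sum_{m\ne l}\frac{t_l+t_m}{t_l-t_m},\qquad l\in[k].\tag{2.2}$$

The *Sampford design of order $k$*, denoted by $P_k$, is defined as follows. Make $n$ independent draws from $\mathcal U$. For $l\le k$, draw number $l$ selects unit $i$ with probability proportional to $p_{il}$. Each of the other $n-k$ draws selects $i$ with probability proportional to $w_i$. Condition on the $n$ units being distinct.

For $k=1$, (2.2) reads $\sum_ip_{i1}=n$, and this is Sampford's procedure. From now on, $\pi_A$, $\mathbb E$ and $\mathbb V$ refer to $P_k$ unless stated otherwise.

To compute $\pi_A$, we use the commutative algebra generated by $z_1,\dots,z_N$ with the relations $z_i^2=0$. It has basis $z^A=\prod_{i\in A}z_i$, $A\subset\mathcal U$. For $y\in\mathbb R^N$, let $L(y)=\sum_iy_iz_i$. Define linear operators $X$ and $D$ by
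$$Xf=L(w)f,\qquad Dz^A=\sum_{i\in A}z^{A\setminus\{i\}},$$
and put
$$B_l=\sum_ip_{il}z_i,\qquad B_S=\prod_{l\in S}B_l,\qquad E_a=\sum_{S\subset[k],\,|S|=a}B_S.$$
The relations $z_i^2=0$ discard repeated units. Hence $P_k(s)$ is proportional to the coefficient of $z^s$ in $X^{n-k}E_k$.

**Lemma 1.** *Suppose that (2.2) holds. Then*

*(i) $DE_a=(k-a+1)(n-a+1)E_{a-1}$ for $1\le a\le k$;*

*(ii) $D^{n-k}X^{n-k}E_k$ is a scalar multiple of $E_k$.*

The lemma is proved in Section 4.1. It leads to the main result.

**Theorem 1.** *Suppose that (2.2) holds. Then, for every $A\subset\mathcal U$ with $|A|=a\le k$,*
$$\pi_A=\frac1{(k)_a}\sum_{\sigma}\ \prod_{i\in A}p_{i\sigma(i)},\tag{2.3}$$
*where the sum is over all injections $\sigma:A\to[k]$. Equivalently, the law of $(I_i)_{i\in A}$ is obtained by giving the units of $A$ distinct labels from $[k]$ uniformly at random, and then including them independently, unit $i$ with label $l$ having probability $p_{il}$.*

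*Proof.* Let $\Pi_a=\sum_{|A|=a}\pi_Az^A$. Since the sample size is $n$, we have $\sum_{i\notin A}\pi_{A\cup\{i\}}=(n-|A|)\pi_A$, that is,
$$D\Pi_a=(n-a+1)\Pi_{a-1},\qquad1\le a\le n.\tag{2.4}$$
Because $\Pi_n$ is a multiple of $X^{n-k}E_k$, (2.4) and Lemma 1(ii) give $\Pi_k=cE_k/(k)_k$ for some constant $c$. By Lemma 1(i), the sequence $E_a/(k)_a$ also satisfies (2.4) for $a\le k$. Therefore $\Pi_a=cE_a/(k)_a$ for $0\le a\le k$, and the case $a=0$ gives $c=1$. The coefficient of $z^A$ in $E_a$ is the sum in (2.3).

For the second statement, the law of $(I_i)_{i\in A}$ is determined by the $\pi_B$ with $B\subset A$, and the restriction to $B$ of a uniform injection is uniform. ∎

In particular,
$$\pi_i=\frac1k\sum_{l=1}^k\frac{t_lw_i}{1+t_lw_i}.\tag{2.5}$$
The right side increases with $w_i$. Thus (2.3) is a function of $(\pi_i)_{i\in A}$ and of the $k-1$ ratios $t_l/t_1$ only. The next result determines which first order probabilities can be prescribed.

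**Theorem 2.** *Let $\pi_1,\dots,\pi_N\in(0,1)$ have sum $n$, and let $1\le k\le\min(n,N-n)$. Let $S_j$ be the sum of the $j$ largest $\pi_i$. Equations (2.2) and (2.5) have a solution if and only if*
$$S_j<\frac1k\sum_{l=1}^k\min(j,\ n+k+1-2l)\qquad\text{whenever }|j-n|\le k-2.\tag{2.6}$$
*The solution is unique up to replacing $(w,t)$ by $(cw,t/c)$. If $k\le d+1$, then both $k\le\min(n,N-n)$ and (2.6) hold automatically.*

The sufficient condition $k\le d+1$ has the right order. Take $k$ even and $N=2n$, with $n$ of the $\pi_i$ equal to $k/(4n)$ and the others equal to $1-k/(4n)$. Then (2.6) fails at $j=n$, while $d\to k/2$ as $n\to\infty$.

As an example with $k=3$, take $N=42$, $n=21$ and $t=(2,1,\frac12)$, with 21 weights equal to $4$ and 21 equal to $\frac14$. The rows $(p_{i1},p_{i2},p_{i3})$ are $(\frac89,\frac45,\frac23)$ and $(\frac13,\frac15,\frac19)$, and (2.2) holds. The first order inclusion probabilities are $106/135$ and $29/135$. Three given units of the first kind are all selected with probability $64/135$, and three of the second kind with probability $1/135$.

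With equal weights, $P_k$ is simple random sampling. Theorem 1 then recovers the representation of a hypergeometric variable as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982).

The parameters are found by minimizing the convex function (4.5). A sample can be drawn without rejection. Let $G_i(m,S)$ be the total weight of all ways to choose, among units $i,\dots,N$, a set of $m$ ordinary units and one further unit for each label in $S\subset[k]$. Then
$$G_i(m,S)=G_{i+1}(m,S)+w_iG_{i+1}(m-1,S)+\sum_{l\in S}p_{il}G_{i+1}(m,S\setminus\{l\}).$$
Starting from $G_1(n-k,[k])$, one decides on each unit with probabilities proportional to these terms. This takes $O(k2^kNn)$ operations, so it is practical for small $k$.

Inclusion probabilities of low order do not determine limit distributions (Chen, 2026), so the comparison with rejective sampling needs a separate result. Let $\mathrm{KL}$ denote Kullback–Leibler divergence.

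**Theorem 3.** *Let $1\le k\le d/400$. Let $P_k$ and the rejective design $P_{RS}$ have the same first order inclusion probabilities. Then*
$$\mathrm{KL}(P_k\,\|\,P_{RS})\le1300\,\frac{k^2}{d^2},\qquad\sup_{\mathcal E}|P_k(\mathcal E)-P_{RS}(\mathcal E)|\le26\,\frac kd.$$

The constants have not been optimized, and no bounds on the individual $\pi_i$ are assumed. If $k=o(d)$, any statistic with a limit distribution under rejective sampling has the same limit under $P_k$. This applies in particular to Hájek's central limit theorem for the Horvitz–Thompson estimator.

## 3 Application: higher order correlations in closed form

Write
$$\Delta_A=\mathbb E\prod_{i\in A}(I_i-\pi_i),\qquad v_i=\pi_i(1-\pi_i),\qquad\varepsilon_{il}=p_{il}-\pi_i,\qquad\langle A\rangle=\sum_{l=1}^k\prod_{i\in A}\varepsilon_{il}.$$

**Proposition 1.** *For $|A|=a\le k$,*
$$\Delta_A=\frac1{(k)_a}\sum_{\mathcal P}\ \prod_{B\in\mathcal P}(-1)^{|B|-1}(|B|-1)!\,\langle B\rangle,\tag{3.1}$$
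*where the sum is over the partitions $\mathcal P$ of $A$ without singletons.*

*Proof.* Conditioning on the labels in Theorem 1 gives $\Delta_A=(k)_a^{-1}\sum_\sigma\prod_{i\in A}\varepsilon_{i\sigma(i)}$. Möbius inversion on the partition lattice turns this sum over injections into (3.1), with all partitions allowed. Partitions with a singleton contribute zero, since $\sum_l\varepsilon_{il}=0$ by (2.5). ∎

For distinct units, and $k$ at least the order concerned, this gives
$$\Delta_{ij}=-\frac{\langle ij\rangle}{(k)_2},\qquad\Delta_{ijh}=\frac{2\langle ijh\rangle}{(k)_3},\tag{3.2}$$
$$\Delta_{ijhg}=\frac{\langle ij\rangle\langle hg\rangle+\langle ih\rangle\langle jg\rangle+\langle ig\rangle\langle jh\rangle-6\langle ijhg\rangle}{(k)_4}.$$
The covariance matrix is thus a diagonal matrix minus a matrix of rank at most $k-1$. Rank one is the product form that Hájek used as an approximation. With $k=4$, the first four moments of the Horvitz–Thompson estimator are explicit, and so is the variance of its usual variance estimators.

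Beyond order $k$ we have no exact formula, but the following estimates hold at every order.

**Proposition 2.** *Let $3\le k\le d/400$, and let $A\subset\mathcal U$ have any size $a\ge2$.*

*(i) For an absolute constant $C$,*
$$|\Delta_A|\le(Ca/d)^{a/2}\prod_{i\in A}v_i.$$

*(ii) Expansion (1.1) holds under $P_k$, with remainder at most $C_ak/d^2$ in absolute value, where $C_a$ depends only on $a$.*

Suppose in addition that $N/d$ is bounded, as in Boistard, Lopuhaä and Ruiz-Gazen (2012). Since $d\le n\le N$, part (i) shows that $n\max|\Delta_{ij}|$ and $N^4n^{-2}\max|\Delta_{ijhg}|$ are bounded. Part (ii) gives $\max|\pi_{ijhg}-\pi_{ij}\pi_{hg}|\to0$ as $N\to\infty$. Finally,
$$\mathbb E(I_i-\pi_i)^2(I_j-\pi_j)(I_h-\pi_h)=(1-2\pi_i)\Delta_{ijh}+v_i\Delta_{jh}=O(d^{-1}),\tag{3.3}$$
which remains bounded after multiplication by $N^3/n^2$. So $P_k$ satisfies the conditions of Breidt and Opsomer (2000) considered in that paper.

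The identity in (3.3) holds for every design. It shows that the order $d^{-2}$, stated in Proposition 1 of the July 2012 version of Boistard et al., does not extend to repeated factors. This does not affect their verification of these conditions.

## 4 Proofs

### 4.1 Proof of Lemma 1

For $y\in\mathbb R^N$, let $M_yz^A=(\sum_{i\in A}y_i)z^A$. This operator is a derivation, and $M_yL(y')=L(yy')$, where vectors are multiplied coordinatewise. Evaluating on $f=z^A$ shows that
$$D(L(y)f)=L(y)Df+\Big(\sum_iy_i\Big)f-2M_yf.\tag{4.1}$$

*Proof of (i).* Induction on $|S|$, using (4.1), gives
$$DB_S=\sum_{l\in S}\mu_lB_{S\setminus\{l\}}-2\sum_{l,m\in S:\,l<m}L(p_{\cdot l}\,p_{\cdot m})B_{S\setminus\{l,m\}}.$$
By (2.1),
$$p_{il}p_{im}=\frac{t_lp_{im}-t_mp_{il}}{t_l-t_m}.$$
Put $c_{lm}=2t_l/(t_l-t_m)$. Then $c_{lm}+c_{ml}=2$, and (2.2) reads $\mu_l=n-k+1+\sum_{m\ne l}c_{lm}$. It follows that
$$DB_S=\sum_{l\in S}\Big(\mu_l-\sum_{m\in S\setminus\{l\}}c_{lm}\Big)B_{S\setminus\{l\}}=\sum_{l\in S}\Big(n-k+1+\sum_{m\notin S}c_{lm}\Big)B_{S\setminus\{l\}}.$$
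Sum over $|S|=a$, and let $u=k-a+1$. Each $B_T$ with $|T|=a-1$ is multiplied by
$$\sum_{l\notin T}\Big(n-k+1+\sum_{m\notin T,\,m\ne l}c_{lm}\Big)=u(n-k+1)+u(u-1)=u(n-a+1).$$
This proves (i).

*Proof of (ii).* Let $r=n-k$. We may assume $r\ge1$. Write $M=M_w$ and $\omega=\sum_iw_i$, and define
$$H=XD-(r+1)M,\qquad H'=XD+(r-1)M-r\omega.$$
We show that $E_k$ spans an eigenspace of $H$ in degree $k$, and that $D^rX^r$ commutes with $H$.

Since $w_ip_{il}=w_i-p_{il}/t_l$ and $M$ is a derivation,
$$ME_k=XE_{k-1}-\Big(\sum_lt_l^{-1}\Big)E_k.$$
Part (i) gives $XDE_k=(r+1)XE_{k-1}$. Hence
$$HE_k=(r+1)\Big(\sum_lt_l^{-1}\Big)E_k.\tag{4.2}$$
Consider the matrix of $H$ in the basis $\{z^A:|A|=k\}$. An off-diagonal entry is positive if the two sets differ by the exchange of one unit, and zero otherwise. After adding a multiple of the identity, the matrix is therefore nonnegative and irreducible. All coefficients of $E_k$ in this basis are positive. By the Perron–Frobenius theorem, the eigenvalue in (4.2) is simple.

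Next, let $D_wz^A=\sum_{i\in A}w_iz^{A\setminus\{i\}}$, and let $X_2$ be multiplication by $L(w^2)$. From (4.1) and the definitions,
$$DX-XD=\omega-2M,\qquad DM-MD=D_w,\qquad MX-XM=X_2.$$
Moreover, $D_w$ commutes with $D$, and $X_2$ commutes with $X$. Iterating gives
$$\begin{aligned}
D^rM&=MD^r+rD_wD^{r-1},\\
D^rXD&=XD^{r+1}+r(\omega-2M)D^r-r(r-1)D_wD^{r-1},
\end{aligned}\tag{4.3}$$
and
$$\begin{aligned}
MX^r&=X^rM+rX^{r-1}X_2,\\
XDX^r&=X^{r+1}D+rX^r(\omega-2M)-r(r-1)X^{r-1}X_2.
\end{aligned}\tag{4.4}$$
In each pair, add $r-1$ times the first identity to the second. The terms with $D_w$ and $X_2$ cancel, leaving
$$D^rH'=HD^r,\qquad H'X^r=X^rH.$$
Thus $HD^rX^r=D^rX^rH$. It follows that $D^rX^rE_k$, which has degree $k$, lies in the eigenspace spanned by $E_k$. ∎

### 4.2 Proof of Theorem 2

Put $\theta_i=\log w_i$, $\tau_l=\log t_l$ and $n_l=n+k+1-2l$. Then $0<n_l<N$ and $\sum_ln_l=kn$. On the set $\tau_1>\dots>\tau_k$, define
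$$F(\theta,\tau)=\sum_{i,l}\log(1+e^{\theta_i+\tau_l})-k\sum_i\pi_i\theta_i-\sum_ln_l\tau_l-2\sum_{l<m}\log(1-e^{\tau_m-\tau_l}).\tag{4.5}$$
The equations $\partial F/\partial\theta_i=0$ are (2.5). Since $2\log(1-e^{-x})=2\log(2\sinh(x/2))-x$, the equations $\partial F/\partial\tau_l=0$ are
$$\mu_l-n=\sum_{m\ne l}\coth\frac{\tau_l-\tau_m}2,\tag{4.6}$$
which is (2.2).

The function $F$ is unchanged when a constant is added to every $\theta_i$ and subtracted from every $\tau_l$. We therefore impose $\sum_l\tau_l=0$. Under this constraint $F$ is strictly convex, which proves uniqueness.

For $1\le j\le N-1$ with $|j-n|\ge k-1$, the inequality in (2.6) reads $S_j<\min(j,n)$ and always holds. So (2.6) is equivalent to the same inequality for all $1\le j\le N-1$.

*Sufficiency.* We have $F\ge F_0$, where
$$F_0(\theta,\tau)=\sum_{i,l}(\theta_i+\tau_l)_+-k\sum_i\pi_i\theta_i-\sum_ln_l\tau_l.$$
Number the units so that $\theta_1\ge\dots\ge\theta_N$. Then $\sum_i(\theta_i+\tau_l)_+-n_l\tau_l\ge\theta_1+\dots+\theta_{n_l}$, and summation by parts gives
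$$F_0\ge\sum_{j=1}^{N-1}(\theta_j-\theta_{j+1})\Big(\sum_l\min(j,n_l)-k\sum_{i\le j}\pi_i\Big).$$
By (2.6), this is positive unless all $\theta_i$ equal some $c$. In that case
$$F_0=\sum_l\{N(c+\tau_l)_+-n_l(c+\tau_l)\},$$
which is positive unless every $\tau_l$ equals $-c$. Thus $F_0$ is positive on the hyperplane $\sum_l\tau_l=0$, except at the origin. Being continuous and positively homogeneous, it tends to infinity with $\|(\theta,\tau)\|$. Also, $F\to\infty$ when two of the $\tau_l$ approach each other. So $F$ attains its minimum, and the minimizer solves (2.2) and (2.5).

*Necessity.* Given a solution, let $J$ be a set of $j$ units, $1\le j\le N-1$, and let $h$ be the number of $l$ with $n_l\ge j$. Sum (4.6) over $l>h$. The terms with $l,m>h$ cancel, and each other term is less than $-1$. Hence
$$\sum_{l>h}\mu_l\le(k-h)(n-h)=\sum_{l>h}n_l.$$
Since $\sum_{i\in J}p_{il}<\min(j,\mu_l)$, we obtain
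$$k\sum_{i\in J}\pi_i<hj+\sum_{l>h}\mu_l\le\sum_l\min(j,n_l).$$

*The condition $k\le d+1$.* Since $d<\min(n,N-n)$, this condition implies $k\le\min(n,N-n)$. Suppose that (2.6) fails for some $j$, and let $J$ index the $j$ largest $\pi_i$. Then
$$d<\sum_{i\in J}(1-\pi_i)+\sum_{i\notin J}\pi_i=j+n-2S_j\le\frac1k\sum_l|j-n_l|\le k-1.$$
The last step holds because the average is convex in $j$ and equals $k-1$ at $j=n\pm(k-1)$. This contradicts $k\le d+1$. ∎

### 4.3 Two auxiliary lemmas

The first lemma bounds the spread of the $\tau_l$. It compares (4.6) with Stieltjes' equilibrium equations for the zeros of Hermite polynomials (Szegő, 1975, Section 6.7).

**Lemma 2.** *Let $\eta=\sqrt{k/d}\le1/20$. Then $\tau_1-\tau_k\le17\eta<1$.*

*Proof.* The zeros $x_1>\dots>x_k$ of the probabilists' Hermite polynomial of degree $k$ satisfy $|x_l|\le2\sqrt k$ and $\sum_{m\ne l}2/(x_l-x_m)=x_l$. Put $b_l=x_l/\sqrt d$, so that $b_1-b_k\le4\eta$. From $|\coth y-1/y|\le|y|/3$, we get
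$$\Big|\sum_{m\ne l}\coth\frac{b_l-b_m}2\Big|\le2\sqrt{kd}+\frac23k\eta\le2.002\,d\eta.\tag{4.7}$$

Let $l_+$ maximize $\tau_l-b_l$. For $m\ne l_+$ we have $\tau_{l_+}-\tau_m\ge b_{l_+}-b_m$, and the two sides have the same sign. Since $\coth$ decreases on each half-line, (4.6) and (4.7) give $\mu_{l_+}\le n+2.002\,d\eta$. The choice of $l_+$ also gives $\tau_1-\tau_{l_+}\le4\eta$. In the same way, a minimizer $l_-$ satisfies $\mu_{l_-}\ge n-2.002\,d\eta$ and $\tau_{l_-}-\tau_k\le4\eta$.

It remains to show that $\delta=\tau_{l_+}-\tau_{l_-}\le9\eta$, and we may assume $\delta>0$. By (2.1) and (2.5),
$$p_{il_+}\ge e^{-4\eta}p_{i1}\ge e^{-4\eta}\pi_i,\qquad q_{il_-}\ge e^{-4\eta}q_{ik}\ge e^{-4\eta}(1-\pi_i).$$
Therefore
$$4.004\,d\eta\ge\mu_{l_+}-\mu_{l_-}=(1-e^{-\delta})\sum_ip_{il_+}q_{il_-}\ge(1-e^{-\delta})e^{-8\eta}d.$$
This gives $1-e^{-\delta}\le6\eta$, so $\delta\le6\eta/(1-6\eta)\le9\eta$. ∎

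A polynomial is *stable* if it does not vanish when all its arguments have positive imaginary part. A design $P$ is *strongly Rayleigh* if the ordinary polynomial $\sum_sP(s)z^s$ is stable. We use the following published facts.

- **(F1)** Deleting from a stable polynomial all monomials divisible by some $z_i^2$ leaves a stable polynomial or zero (Borcea and Brändén, 2009).
- **(F2)** The strong Rayleigh property is preserved by taking marginals and by conditioning on values of indicators. It implies $\pi_{ij}\le\pi_i\pi_j$ (Borcea, Brändén and Liggett, 2009).
- **(F3)** For a strongly Rayleigh design of fixed size, the conditional laws given $I_i=1$ and given $I_i=0$ can be coupled so that the samples differ by the exchange of $i$ with one other unit (Pemantle and Peres, 2014).
- **(F4)** Let $R$ be a strongly Rayleigh design of size $n$, and let $Q$ be a design with support contained in that of $R$. Let $Q^\downarrow$ and $R^\downarrow$ be the laws obtained by deleting a uniformly chosen unit from the sample. Then $\mathrm{KL}(Q^\downarrow\|R^\downarrow)\le(1-1/n)\,\mathrm{KL}(Q\|R)$. Cryan, Guo and Mousa (2021) prove this for the larger class of strongly log-concave $R$.

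A product of linear forms with positive coefficients is stable. By (F1), independent draws conditioned on being distinct therefore give a strongly Rayleigh design. This covers both $P_k$ and rejective sampling.

The second lemma is a variance form of the martingale argument of Pemantle and Peres (2014).

**Lemma 3.** *Under a strongly Rayleigh design of fixed size, suppose that exchanging one unit changes $f(s)$ by at most $\gamma$. Then $\mathbb V(f)\le\gamma^2\sum_i\mathbb V(I_i)$.*

*Proof.* Reveal the indicators in order. The $i$th increment of the Doob martingale of $f$ is $I_i-\mathbb E(I_i\mid I_1,\dots,I_{i-1})$, multiplied by the difference between the conditional means of $f$ for $I_i=1$ and $I_i=0$. By (F2) and (F3), this difference is at most $\gamma$ in absolute value. So the increment has variance at most $\gamma^2\mathbb V(I_i)$. ∎

### 4.4 Proof of Theorem 3

For $u\subset\mathcal U$ with $|u|\ge k$, let
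$$g(u)=\sum_{\sigma:[k]\to u\text{ injective}}\ \prod_{l=1}^kq_{\sigma(l)l}.$$
Define $g_l(u)$ in the same way with label $l$ omitted, and put $V_l(u)=g(u)/g_l(u)$. Since $p_{il}=t_lw_iq_{il}$,
$$P_k(s)\propto g(s)\prod_{i\in s}w_i.\tag{4.8}$$
Note that $n-1\ge k$, because $n>d\ge400k$. For $|u|=n-1$ and $j\notin u$, define
$$Z_j(u)=\frac{g(u\cup\{j\})}{g(u)}=1+\sum_{l=1}^k\frac{q_{jl}}{V_l(u)}.\tag{4.9}$$
If these ratios did not depend on $u$, then $P_k$ would be a rejective design. We bound their variances and then apply (F4).

*Step 1: bounds on $V_l$.* Consider the design of size $k-1$ on $u$ with one draw proportional to $q_{\cdot m}$ for each $m\ne l$, conditioned on distinctness. Let $\alpha_i(u)$ be its inclusion probabilities. Assigning label $l$ last in the sum defining $g(u)$ gives
$$V_l(u)=\sum_{i\in u}q_{il}(1-\alpha_i(u)).\tag{4.10}$$

Let $u'=u\cup\{h\}$ with $h\notin u$. The design on $u$ is the design on $u'$ conditioned on the absence of $h$. By (F2), $\alpha_i(u)\ge\alpha_i(u')$ for $i\in u$. These differences sum to $\alpha_h(u')$, because both designs have size $k-1$. Consequently,
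$$V_l(u')-V_l(u)=q_{hl}(1-\alpha_h(u'))+\sum_{i\in u}q_{il}\big(\alpha_i(u)-\alpha_i(u')\big)\in[0,1].$$
Comparing two sets with their union shows that exchanging one unit changes $V_l$ by at most 1.

For a sample $s$ of size $n$, the sums $\sum_{i\in s}(1-\pi_i)$ and $\sum_{i\notin s}\pi_i$ are equal, and their total is at least $d$. Each is therefore at least $d/2$. Lemma 2 gives $q_{il}\ge e^{-1}(1-\pi_i)$. So, for $j\in s$, (4.10) yields
$$V_l(s\setminus\{j\})\ge\sum_{i\in s}q_{il}-k\ge\frac d{2e}-k\ge\frac d6.$$
Since $\sum_lq_{jl}=k(1-\pi_j)$, it follows from (4.9) that exchanging one unit changes $Z_j$ by at most $36k(1-\pi_j)/d^2$.

*Step 2: the variance of $Z_j$.* Conditioning on $j\in s$ decreases the other inclusion probabilities, by a total of $1-\pi_j$. Hence $\sum_{i\ne j}\mathbb V(I_i\mid j\in s)\le d+1$. Lemma 3, applied to the conditional design, gives
$$\sum_j\pi_j\,\mathbb V\big(Z_j(s\setminus\{j\})\mid j\in s\big)\le\frac{1296k^2(d+1)}{d^4}\sum_j\pi_j(1-\pi_j)^2\le1300\,\frac{k^2}{d^2}.\tag{4.11}$$

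*Step 3: the divergence.* Let $\zeta_j=\mathbb E(Z_j(s\setminus\{j\})\mid j\in s)$, and let $R$ be the rejective design with weights $w_j\zeta_j$. Suppose that deleting a uniformly chosen unit leaves $u$. By (4.8), the deleted unit $j\notin u$ has conditional probability $P_k(j\mid u)\propto w_jZ_j(u)$, while $R(j\mid u)\propto w_j\zeta_j$.

Write $\mathbb E_u$ for expectation over $j$ under $P_k(\cdot\mid u)$. Using $\log x\le x-1$ and $Z_j,\zeta_j\ge1$,
$$\mathrm{KL}\big(P_k(\cdot\mid u)\,\|\,R(\cdot\mid u)\big)=\mathbb E_u\log\frac{Z_j}{\zeta_j}+\log\mathbb E_u\frac{\zeta_j}{Z_j}\le\mathbb E_u\frac{(Z_j-\zeta_j)^2}{Z_j\zeta_j}\le\mathbb E_u(Z_j-\zeta_j)^2.$$
The chain rule for divergence and (F4) now give
$$\begin{aligned}
\mathrm{KL}(P_k\|R)&\le n\sum_uP_k^\downarrow(u)\,\mathrm{KL}\big(P_k(\cdot\mid u)\,\|\,R(\cdot\mid u)\big)\\
&\le\sum_sP_k(s)\sum_{j\in s}\big(Z_j(s\setminus\{j\})-\zeta_j\big)^2.
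\end{aligned}$$
The last expression is the left side of (4.11).

Finally, $\log(P_{RS}/R)$ is affine in the indicators, so it has the same mean under $P_k$ and $P_{RS}$. Hence
$$\mathrm{KL}(P_k\|P_{RS})=\mathrm{KL}(P_k\|R)-\mathrm{KL}(P_{RS}\|R)\le1300\,k^2/d^2.$$
Pinsker's inequality gives the total variation bound, since $\sqrt{650}<26$. ∎

### 4.5 Proof of Proposition 2

Normalize so that $\sum_l\tau_l=0$. Put $\eta=\sqrt{k/d}$ and $m_b=k^{-1}\sum_l\tau_l^b$. By Lemma 2, $|\tau_l|\le17\eta<1$. All implied constants below are absolute.

*Orders two and three.* Let $f_i(\tau)=w_ie^\tau/(1+w_ie^\tau)$. Then $f_i'=f_i(1-f_i)$, and both $|f_i''|$ and $|f_i'''|$ are at most $f_i'$. Taylor's formula gives
$$p_{il}=f_i(0)+f_i'(0)\{\tau_l+\beta_i\tau_l^2+O(\eta^3)\},\qquad|\beta_i|\le\tfrac12.$$
Averaging over $l$ gives $\pi_i-f_i(0)=O(f_i'(0)\eta^2)$. Also $f_i'(0)\le ev_i$, because $\pi_i=f_i(\tau)$ for some $|\tau|<1$. Therefore $f_i'(0)=v_i(1+O(\eta^2))$, and
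$$\varepsilon_{il}=v_i\{\tau_l+\beta_i(\tau_l^2-m_2)+O(\eta^3)\}.\tag{4.12}$$
Summing over $i$, with $\bar\beta=d^{-1}\sum_iv_i\beta_i$, we get
$$\mu_l-n=d\{\tau_l+\bar\beta(\tau_l^2-m_2)+O(\eta^3)\}.$$
On the other hand, (4.6) and $x\coth(x/2)=2+O(x^2)$ give, for any function $\varphi$,
$$\sum_l\varphi(\tau_l)(\mu_l-n)=\sum_{l<m}\frac{\varphi(\tau_l)-\varphi(\tau_m)}{\tau_l-\tau_m}\{2+O(\eta^2)\}.$$

Take $\varphi(\tau)=\tau^2$. Since $\sum_{l<m}(\tau_l+\tau_m)=0$, we obtain $kd\{m_3+O(\eta^4)\}=O(k^2\eta^3)$, so $m_3=O(\eta^4)$. Taking $\varphi(\tau)=\tau$ then gives $kd\{m_2+O(\eta^4)\}=k(k-1)+O(k^2\eta^2)$, so $m_2=(k-1)/d+O(\eta^4)$.

By (4.12),
$$\langle ij\rangle=kv_iv_j\{m_2+O(\eta^4)\},\qquad\langle ijh\rangle=kv_iv_jv_h\,O(\eta^4).$$
Inserting these in (3.2) gives
$$\Delta_{ij}=-v_iv_j\{d^{-1}+O(kd^{-2})\},\qquad\Delta_{ijh}=v_iv_jv_h\,O(d^{-2}).\tag{4.13}$$

*Proof of (i).* Consider the real polynomial
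$$\psi(x)=\mathbb E\prod_{i\in A}\Big(1+\frac{x(I_i-\pi_i)}{v_i}\Big)=\prod_{i\in A}\Big(1-\frac x{1-\pi_i}\Big)\ \mathbb E\prod_{i\in A}\xi_i(x)^{I_i},$$
where
$$\xi_i(x)=\frac{1+x/\pi_i}{1-x/(1-\pi_i)}.$$
Each $\xi_i$ maps the upper half-plane to itself, and the marginal of $P_k$ on $A$ is strongly Rayleigh. Hence $\psi$ has only real zeros. Since $\psi(0)=1$, we can write $\psi(x)=\prod_{b=1}^a(1+\lambda_bx)$ with real $\lambda_b$, some possibly zero. Comparing coefficients and using (4.13),
$$\sum_b\lambda_b=0,\qquad\sum_b\lambda_b^2=-2\sum_{i,j\in A:\,i<j}\frac{\Delta_{ij}}{v_iv_j}\le\frac{Ca^2}d,\qquad\prod_b\lambda_b=\frac{\Delta_A}{\prod_{i\in A}v_i}.$$
The arithmetic–geometric mean inequality for the $\lambda_b^2$ proves (i).

*Proof of (ii).* Expanding $\prod_{i\in A}\{\pi_i+(I_i-\pi_i)\}$ gives
$$\frac{\pi_A}{\prod_{i\in A}\pi_i}=1+\sum_{B\subset A,\ |B|\ge2}\frac{\Delta_B}{\prod_{i\in B}\pi_i}.$$
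Recall that $v_i/\pi_i=1-\pi_i\le1$. By (4.13), each pair contributes its term in (1.1), up to $O(k/d^2)$, and each triple contributes $O(d^{-2})$. By (i), the sets with $|B|\ge4$ contribute at most $C_ad^{-2}$ in total. ∎
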